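\documentclass[preprint]{elsarticle}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{remark}{\it Remark}[section]
\newtheorem{definition}{\it Definition}[section]
\newtheorem{proposition}{\it Proposition}[section]
\newtheorem{theorem}{\it Theorem}[section]
\newtheorem{lemma}{\it Lemma}[section]

\newcommand{\tra}[1]{\,{\vphantom{#1}}^{\textsc{t}}\!{#1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Discrete calculus of variations and fractal extremals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the discretization operators for which the principle of least action, imposed in the limit of a vanishing time delay, has fractal extremals. To each operator we attach an entire function $Z$. If the mass matrix of the lagrangian increases in some direction, then near each time a H\"older extremal is either classical or has a Sobolev exponent which is a zero of $Z$. Conversely, each zero of $Z$ in $]0,1[$ is the exact H\"older exponent of a dense set of nowhere differentiable extremals, for masses depending affinely on the position and for arbitrary potentials. Real operators have no such zero. Among three-term operators, Cresson's scale derivative and its conjugate are the only ones which select the Brownian exponent $1/2$.
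\end{abstract}

\maketitle

\section{Introduction}

A calculus of variations on non-differentiable curves was proposed by Cresson \cite{Cre} in order to give a variational meaning to the paths of quantum mechanics, whose H\"older exponent is $1/2$ \cite{FH}. The velocity is replaced with the complex combination
\[
\Box_{\eps,\mathcal Q}=\tfrac{1-i}{2}\Delta^+_\eps+\tfrac{1+i}{2}\Delta^-_\eps
\]
of the forward and backward difference quotients. A curve is an extremal when the first variation of the resulting action tends to $0$ with $\eps$. Conservation laws and further necessary conditions have been built on this definition \cite{CFT,AT1,AT2}.

Ryckelynck and Smoch \cite{RS} asked what justifies the choice of $\Box_{\eps,\mathcal Q}$. They studied all the consistent operators
\begin{equation}
\Box_\eps\bx(t)=\frac1\eps\sum_{\ell=-N}^N\gamma_\ell\,\bx(t+\ell\eps),\qquad
\gamma_\ell\in\mathbb C,\quad\sum_\ell\gamma_\ell=0,\quad\sum_\ell\ell\gamma_\ell=1.
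\label{box}
\end{equation}
For $N=1$ these are the operators
\begin{equation}
\Box_\eps=(\tfrac12+ik)\Delta_\eps^++(\tfrac12-ik)\Delta_\eps^-,\qquad k\in\mathbb C.
\label{three}
\end{equation}
A test on the harmonic oscillator forces $k$ to be real \cite[Proposition 5.1]{RS}, see also \cite{RS2}, but it does not single out Cresson's value $k=-1/2$.

Two basic questions are left. The first is whether fractal extremals exist at all. The example of \cite{AT1} is the curve $|t|$, for a lagrangian which depends on $\eps$ and contains this curve in its definition. We know of no earlier nowhere differentiable extremal of a smooth non-degenerate lagrangian. The second question is whether the operator $\Box_{\eps,\mathcal Q}$ and the exponent $1/2$, which are postulated separately, are linked by the variational principle. Quadratic lagrangians cannot decide either question, because their extremals are classical.

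We answer both by means of the function
\begin{equation}
Z(z)=-\sum_{\ell<\ell'}\gamma_\ell\gamma_{\ell'}(\ell'-\ell)^{2z}.
\label{Z}
\end{equation}
When the mass increases in some direction, the exponent of a non-classical extremal must be a zero of $Z$. Every zero in $]0,1[$ does occur, already for $\frac12(1+x)\dot x^2-V(x)$. For Cresson's operator $Z(z)=\frac12 4^z-1$. Thus the exponent $1/2$ follows from the principle of least action, and it characterizes $k=\pm1/2$ in (\ref{three}). Our variations are smoother than the H\"older variations of \cite{Cre}, and this is unavoidable: extremals of exact exponent $\alpha$ are obtained for variations of class $\mathcal C^\beta$ if $\alpha+\beta>2$, and there are none if $\alpha+\beta<2$.

Several ideas used below come from elsewhere. The number $Z(\alpha)$ is the expected square of a filtered fractional Brownian motion, a quantity familiar in statistics for real filters \cite{IL}. Its vanishing at $1/2$ for $\Box_{\eps,\mathcal Q}$ corresponds to the known finiteness, in the mean, of the product of the forward and backward velocities \cite{FH,GM}. Here the cancellation has to hold along a single curve. We obtain it from the theta series of Hardy and Littlewood \cite{HL}, which also underlie Berry's quantum fractals \cite{Ber}. Correcting an error by the interaction of two high frequencies is the mechanism of convex integration \cite{Nash,DS}. Our linear version of it is close in spirit to the shifts of the noise used in \cite{CF,HS}.

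Section 2 contains the definitions. In Section 3 we prove the restrictions on the exponent and on the variations. In Section 4 we compute products of scale derivatives of a theta series, and in Section 5 we deform this series into an extremal. Section 6 gives the main result, which characterizes the operators having extremals of a given exponent, and then a finer statement for $\Box_{\eps,\mathcal Q}$.

The abbreviation C.E.L. denotes the classical Euler-Lagrange equation.

\section{Notation and framework}

We fix an interval $[a,b]$, a dimension $d$ and an operator (\ref{box}). Its transpose is $\Box_{-\eps}f(t)=\eps^{-1}\sum\gamma_\ell f(t-\ell\eps)$. The letters $c,C$ denote positive constants independent of $\eps$. By (\ref{box}), $\Box_\eps f$ is the convolution of $\dot f$ with a rescaled step function of integral $1$. Hence $\|\Box_{\pm\eps}f\|\leq C\|\dot f\|$ and $\Box_{\pm\eps}f\to\pm\dot f$ in the uniform norm if $f\in\mathcal C^1$, and in the Sobolev norm $H^s$ if $f\in H^{s+1}$.

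For a symmetric matrix $W$ and $\bv\in\mathbb C^d$ we write $W[\bv]=\tra{\bv}W\bv$, without conjugation. We consider the lagrangians
\begin{equation}
\mathcal L(t,\bx,\bv)=\tfrac12P(t,\bx)[\bv]+\tra{A}(t,\bx)\bv-V(t,\bx),
\label{lag}
\end{equation}
where $P,A,V$ are real and smooth on $\mathbb R\times\mathbb R^d$ and $P$ is symmetric. Curves and variations are real. The action is $\mathcal A_\eps(\bx)=\int_a^b\mathcal L(t,\bx,\Box_\eps\bx)dt$. As in \cite{RS}, the terms of (\ref{box}) with $t+\ell\eps\notin[a,b]$ are omitted. This convention plays no role here, because the variations $\bh$ have compact support in $]a,b[$. For small $\eps$, translations of the time variable give the formula of \cite{RS}
\begin{equation}
D\mathcal A_\eps(\bx)(\bh)=\int\big(\tra{(\Box_\eps\bh)}\nabla_{\bv}\mathcal L+\tra{\bh}\nabla_{\bx}\mathcal L\big)dt=\int\tra{\bh}\,\Theta_\eps(\bx)\,dt,
\label{var}
\end{equation}
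where $\Theta_\eps(\bx)=\Box_{-\eps}\nabla_{\bv}\mathcal L+\nabla_{\bx}\mathcal L$ and the gradients are taken at $(t,\bx,\Box_\eps\bx)$.

\begin{definition}
A continuous curve $\bx:[a,b]\to\mathbb R^d$ is an extremal if $D\mathcal A_\eps(\bx)(\bh)\to0$ as $\eps\to0^+$ for every smooth $\bh$ with compact support in $]a,b[$. It is a $\beta$-extremal, $\beta>0$, if this holds for every such $\bh$ which is only of H\"older class $\mathcal C^\beta$. It is classical near $t_0$ if it is a smooth solution of C.E.L. near $t_0$.
\end{definition}

This is \cite[Definition 3.5]{Cre}, with compactly supported variations whose regularity is left as a parameter.

\begin{definition}
The lagrangian (\ref{lag}) is definite at $(t,\bx)$ if $P(t,\bx)$ is invertible and, for some $\bu\in\mathbb R^d$, the directional derivative $\partial_{\bu}P(t,\bx)$ is positive definite. It is cubic if $A$ is affine in $\bx$ and
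\[
P(t,\bx)=P_0(t)+x_1P_1+\dots+x_dP_d,
\]
where $P_1,\dots,P_d$ are constant and linearly independent. No condition is put on $V$.
\end{definition}

For $d=1$, definiteness means that $P\neq0$ and $\partial_xP\neq0$.

\begin{definition}
The exponent $s_{\bx}(t_0)$ of a curve at $t_0$ is the supremum of the $s\in[0,1[$ such that $\bx\in H^s$ near $t_0$. The curve has exact exponent $\alpha\in]0,1[$ if its oscillation on every interval $I\subset[a,b]$ lies between $c|I|^\alpha$ and $C|I|^\alpha$.
\end{definition}

\begin{remark}\rm
A curve of exact exponent $\alpha$ is of class $\mathcal C^\alpha$ and nowhere differentiable. Moreover $s_{\bx}\equiv\alpha$. Indeed, $\mathcal C^\alpha\subset H^s$ for $s<\alpha$. On the other hand, the two bounds give $|\bx(t)-\bx(t')|\geq c|I|^\alpha$ on a fixed proportion of $I\times I$, so that
\[
\iint_{I\times I}\frac{|\bx(t)-\bx(t')|^2}{|t-t'|^{1+2s}}\,dt\,dt'\geq c|I|^{1+2\alpha-2s}.
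\]
For $s>\alpha$, the sum of these terms over finer and finer partitions of an interval is unbounded.
\label{exact}
\end{remark}

We write (\ref{Z}) as $Z(z)=\sum_{m=1}^{2N}c_mm^{2z}$, with $c_m=-\sum_\ell\gamma_\ell\gamma_{\ell+m}$. Since $\sum\gamma_\ell=0$, we have for any vectors $\bx_\ell$
\begin{equation}
W\Big[\sum_\ell\gamma_\ell\bx_\ell\Big]=-\sum_{\ell<\ell'}\gamma_\ell\gamma_{\ell'}W[\bx_{\ell'}-\bx_\ell].
\label{polar}
\end{equation}
The scalar choice $x_\ell=\ell$ gives $Z(1)=1$. In particular $Z$ has finitely many zeros in $[0,1]$.

\begin{remark}\rm
Suppose that $P$ is invertible and independent of $\bx$, and that $A$ is affine in $\bx$. For a continuous curve, $\Theta_\eps(\bx)$ then converges to the left hand side of C.E.L. in the sense of distributions, so every extremal is classical. This covers the real non-degenerate quadratic lagrangians and the lagrangian $\frac m2v^2+U(x)$ of \cite{Cre}.
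\label{quad}
\end{remark}

\section{Exponents of non-classical extremals}

\begin{lemma}
If an extremal $\bx$ is $H^1$ near $t_0$ and $P(t_0,\bx(t_0))$ is invertible, then $\bx$ is classical near $t_0$.
\label{H1}
\end{lemma}

\begin{proof}
Near $t_0$ we have $\Box_\eps\bx\to\dot\bx$ in $L^2$. By (\ref{var}), $\frac d{dt}(P\dot\bx+A)=\nabla_{\bx}\mathcal L\in L^1$ as distributions. Hence $\dot\bx$ is continuous, and smoothness follows by induction.
\end{proof}

We shall use Landau's theorem \cite[Chapter II, Theorem 5b]{Wid} in the following form. If $F\geq0$ and $\int_0^{\eps_0}F(\tau)\tau^{-1-2z}d\tau$ has a finite abscissa of convergence $s$, then this function of $z$ has no holomorphic continuation to a neighbourhood of $z=s$.

\begin{theorem}
Let $\bx$ be an extremal of class $\mathcal C^\alpha$ for some $\alpha\in]0,1[$, and let $\mathcal L$ be definite at $(t_0,\bx(t_0))$, with $t_0\in]a,b[$. Then either $\bx$ is classical near $t_0$, or $\alpha\leq s_{\bx}(t_0)<1$ and $Z(s_{\bx}(t_0))=0$.
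\label{rigid}
\end{theorem}

\begin{proof}
Choose $\bu$ and a compact interval $J\subset]a,b[$ around $t_0$ on which $G(t)=\partial_{\bu}P(t,\bx(t))$ is positive definite. Let $\chi\geq0$ be smooth, supported in the interior of $J$, with $\chi(t_0)>0$. Set
\[
W=\chi^2G,\qquad F(\tau)=\int W(t)[\bx(t+\tau)-\bx(t)]dt,\qquad F^*(\eps)=\sum_{m=1}^{2N}F(m\eps).
\]
Thus $F(\tau)$ is comparable to $\int\chi^2|\bx(t+\tau)-\bx(t)|^2dt$.

We first take $\bh=\chi^2\bu$ in (\ref{var}). The term which is quadratic in $\Box_\eps\bx$ is $\frac12\int W[\Box_\eps\bx]$. For the others we use $|\bh|+|\Box_\eps\bh|\leq C(\chi+\eps)$ and $\chi(t)\leq\chi(t+\ell\eps)+C\eps$. Since $\Box_\eps\bx$ is a combination of translates of $\Delta_\eps^+\bx$, they are bounded by
\[
C\int_J(\chi+\eps)(1+|\Box_\eps\bx|)dt\leq C\big(1+\eps^{-1}F(\eps)^{1/2}\big).
\]
As $D\mathcal A_\eps(\bx)(\bh)$ is bounded, $\int W[\Box_\eps\bx]$ satisfies the same bound. By (\ref{polar}),
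\[
\eps^2\int W[\Box_\eps\bx]dt=-\sum_{\ell<\ell'}\gamma_\ell\gamma_{\ell'}\int W(t-\ell\eps)\big[\bx(t+(\ell'-\ell)\eps)-\bx(t)\big]dt.
\]
Now $|W(t-\ell\eps)-W(t)|\leq C(\eps^\alpha\chi(t)^2+\eps\chi(t)+\eps^2)$. Replacing $W(t-\ell\eps)$ with $W(t)$, we obtain for some $\eps_0\in]0,1[$ and all $\eps\leq\eps_0$
\begin{equation}
|E(\eps)|\leq C\big(\eps^\alpha F^*(\eps)+\eps F^*(\eps)^{1/2}+\eps^2\big),\quad\text{where }E(\eps)=\sum_mc_mF(m\eps).
\label{dil}
\end{equation}

Let $M(z)=\int_0^{\eps_0}F(\tau)\tau^{-1-2z}d\tau$, and let $s_\chi\in[\alpha,+\infty]$ be its abscissa of convergence. The same transform of $F(m\,\cdot)$ is $m^{2z}M(z)$ plus an entire function. Hence, for $\Re z<s_\chi$,
\begin{equation}
Z(z)M(z)=\int_0^{\eps_0}E(\eps)\eps^{-1-2z}d\eps+\text{an entire function}.
\label{mellin}
\end{equation}

Suppose that $s_\chi<1$, and let $0<\eta<\min(\alpha,1-s_\chi)$. Then (\ref{dil}) gives $|E|\leq C(\eps^\eta F^*+\eps^{2-\eta})$. The right hand side of (\ref{mellin}) is therefore holomorphic for $\Re z<s_\chi+\eta/2$. By Landau's theorem, $Z(s_\chi)=0$.

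Suppose that $s_\chi\geq1$. For every $\theta>0$, (\ref{dil}) gives $|E|\leq\theta F^*+C_\theta\eps^2$ on $]0,\eps_0]$. For real $z\in]0,1[$ we deduce
\[
|Z(z)|M(z)\leq(2N)^3\theta M(z)+C'_\theta/(1-z).
\]
Since $Z(1)=1$, a small $\theta$ shows that $(1-z)M(z)$ is bounded as $z\to1^-$. Thus $F(\tau)/\tau^2$ does not tend to infinity as $\tau\to0$ (compare \cite{BBM}). A sequence of difference quotients of $\bx$ is then bounded in $L^2$ near $t_0$, and $\bx$ is classical near $t_0$ by Lemma \ref{H1}.

Consequently, if $\bx$ is not classical near $t_0$, every $s_\chi$ belongs to the finite set of zeros of $Z$ in $[\alpha,1[$. For $0<s<1$, the curve is $H^s$ near $t_0$ if and only if $M(s)<\infty$ for some $\chi$. Hence $s_{\bx}(t_0)=\sup_\chi s_\chi$, which is one of these zeros.
\end{proof}

Rough variations impose a further restriction, whatever the operator is.

\begin{proposition}
Let $\bx$ be a $\beta$-extremal of class $\mathcal C^\alpha$, $0<\alpha<1$. If $t_0\in]a,b[$ and $P(t_0,\bx(t_0))$ is invertible, then $2s_{\bx}(t_0)\geq\min(2,2+\alpha-\beta)$.
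\label{rough}
\end{proposition}

\begin{proof}
Let $0<s<s_{\bx}(t_0)$. Choose a compact interval $J$ around $t_0$, in a neighbourhood of which $\bx$ is $H^s$ and $P(t,\bx(t))$ is invertible. Let $\psi$ be smooth, supported in $[-1,1]$, with integral $1$, and put $\psi_\eps=\eps^{-1}\psi(\cdot/\eps)$. By the Banach-Steinhaus theorem, $|D\mathcal A_\eps(\bx)(\bh)|\leq C\|\bh\|_{\mathcal C^\beta}$ for $\bh$ supported near $J$. By duality,
\[
\|\psi_\eps*\Theta_\eps(\bx)\|_{L^1(J)}\leq C\eps^{-\beta}.
\]
If $|t'-t|\leq\eps$, freezing the coefficients at $(t,\bx(t))$ gives
\[
\eps^2\big|\Theta_\eps(\bx)(t')-P(t,\bx(t))\Box_{-\eps}\Box_\eps\bx(t')\big|\leq C\eps^2+C\!\sum_{|\ell|\leq2N}\!|\bx(t'+\ell\eps)-\bx(t)|^2.
\]
We multiply by $|\psi_\eps(t-t')|$ and integrate in $t'$ and in $t\in J$. The right hand side contributes $O(\eps^{2s})$. With $g=\Box_{-1}\Box_1\psi$ and $g_\eps=\eps^{-1}g(\cdot/\eps)$, it follows that
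\[
\|g_\eps*\bx\|_{L^1(J)}\leq C(\eps^{2-\beta}+\eps^{2s}).
\]
Also $|g_\eps*\bx|\leq C\eps^\alpha$, because $\int g=0$. For a cut-off $\chi$ supported in $J$ we have $g_\eps*(\chi\bx)=\chi\,(g_\eps*\bx)+O(\eps)$. Therefore
\[
\|g_\eps*(\chi\bx)\|_{L^2}^2\leq C\eps^{\rho},\qquad\rho=\min(2,\,2+\alpha-\beta,\,\alpha+2s).
\]
The Fourier transform $\hat g(\xi)$ does not vanish for small $\xi\neq0$. So for $s'>0$ and $|\xi|\geq1$ we have $\int_0^{\eps_0}|\hat g(\eps\xi)|^2\eps^{-1-2s'}d\eps\geq c|\xi|^{2s'}$. Plancherel's theorem now gives $\chi\bx\in H^{s'}$ whenever $0<2s'<\rho$, that is, $2s_{\bx}(t_0)\geq\rho$. When $s$ is close to $s_{\bx}(t_0)$, the minimum defining $\rho$ cannot be $\alpha+2s$, and the result follows.
\end{proof}

\section{Scale derivatives of a theta series}

In this section and the next we fix $\alpha\in]0,1[$ and $\sigma\in]2-\alpha,2]$. We work on $\mathbb T=\mathbb R/\mathbb Z$ and write $e(t)=\exp(2\pi it)$ and $e_p(t)=e(pt)$. We allow $0\leq\eps\leq1$, with $\Box_0=d/dt$. Consider the real functions
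\[
X(t)=\sum_{n\neq0}\frac{e\big(n|n|/\sqrt2+nt\big)}{|n|^{\alpha+1/2}},\qquad X^l(t)=X(t+l/d),\qquad\bX=(X^l)_{1\leq l\leq d}.
\]
The letter $\lambda$ runs over $1,2,4,\dots$ Let $\varphi\geq0$ be smooth, even and supported in $\frac12\leq|\xi|\leq2$, with $\sum_\lambda\varphi(\xi/\lambda)=1$ for $|\xi|\geq1$. The block $X_\lambda$ is obtained by multiplying the $n$-th Fourier coefficient of $X$ by $\varphi(n/\lambda)$, and likewise for $X^l_\lambda$ and $\bX_\lambda$.

For an integer $\kappa\neq0$, let $\nu(\kappa)$ be the distance from $\sqrt2\kappa$ to $\frac1d\mathbb Z$, and put $\nu(0)=1/d$. We have $\mathrm{dist}(\sqrt2n,\mathbb Z)\geq1/(4|n|)$ for $n\neq0$. So the points $\sqrt2d\kappa$, $|\kappa|\leq K$, are $c/K$-separated modulo $1$, and
\begin{equation}
\nu(\kappa)\geq\frac c{1+|\kappa|},\qquad\sum_{|\kappa|\leq K}\nu(\kappa)^{-2}\leq CK^2\quad(K\geq1).
\label{dio}
\end{equation}
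If $f$ is smooth with compact support and $r=1,2$, summation by parts gives
\begin{equation}
\Big|\sum_nf(n)e(n\theta)\Big|\leq\mathrm{dist}(\theta,\mathbb Z)^{-r}\int|f^{(r)}|.
\label{abel}
\end{equation}

The upper bound in the next lemma goes back to \cite{HL}.

\begin{lemma}
We have $\|X_\lambda\|_\infty\leq C\lambda^{-\alpha}$ and $\|\dot X_\lambda\|_\infty\leq C\lambda^{1-\alpha}$. The function $X$ has exact exponent $\alpha$.
\label{theta}
\end{lemma}

\begin{proof}
Let $X_\lambda^+$ be the part of $X_\lambda$ with positive frequencies, so that $X_\lambda=2\Re X_\lambda^+$. Write $|X^+_\lambda|^2=\sum_{|\kappa|\leq2\lambda}a_\kappa e_\kappa$. Let $f(\xi)=\varphi(\xi/\lambda)\xi^{-\alpha-1/2}$ for $\xi>0$, and $f=0$ elsewhere. Then $|a_\kappa|=|\sum_nf(n)f(n-\kappa)e(\sqrt2\kappa n)|$. Hence $a_0$ is comparable to $\lambda^{-2\alpha}$, and (\ref{dio}), (\ref{abel}) give
\begin{equation}
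\sum_{0<|\kappa|\leq K}|a_\kappa|\leq C\lambda^{-2\alpha}(K/\lambda)^2.
\label{flat}
\end{equation}
The case $K=2\lambda$ yields $\|X_\lambda^+\|_\infty\leq C\lambda^{-\alpha}$. Bernstein's inequality bounds the derivative, and summation over $\lambda$ gives $X\in\mathcal C^\alpha$.

Now take $K=\theta\lambda$, where $\theta$ is a small fixed power of $2$ and $\lambda$ is large. By (\ref{flat}), the Fej\'er mean of order $K$ of $|X^+_\lambda|^2$ is at least $c\lambda^{-2\alpha}$ at every point $t_0$. The Fej\'er kernel has mass at most $C/(\theta L)$ outside $[-L/\lambda,L/\lambda]$. For a large fixed $L$, there is thus a point $t_1$ with $|t_1-t_0|\leq L/\lambda$ and $|X^+_\lambda(t_1)|\geq c_1\lambda^{-\alpha}$, where $c_1>0$. But
\[
X_\lambda^+(t_1)=\int\psi(u)\big(X(t_1-u/\lambda)-X(t_1)\big)du
\]
for a fixed Schwartz function $\psi$. Since $X\in\mathcal C^\alpha$, the region $|u|>L'$ contributes at most $\frac12c_1\lambda^{-\alpha}$ if $L'$ is large. So the oscillation of $X$ on $|t-t_0|\leq(L+L')/\lambda$ is at least $c\lambda^{-\alpha}$.
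\end{proof}

We call a triple $(\kappa,l,l')$ resonant if $\kappa=0$ and $l=l'$.

\begin{lemma}
If $|p|,|\kappa|\leq\lambda/4$ and $(\kappa,l,l')$ is not resonant, then
\begin{align}
\big|\big(\Box_\eps(e_pX^l_\lambda)\,\Box_\eps X^{l'}\big)^\wedge(p+\kappa)\big|&\leq C\lambda^{-2\alpha}\nu(\kappa)^{-2},\label{b1}\\
\big|\big(X^l_\lambda\,\Box_\eps X^{l'}\big)^\wedge(\kappa)\big|&\leq C\lambda^{-2\alpha}\nu(\kappa)^{-1}.\label{b2}
\end{align}
If $K\geq1$ and $w$ is a trigonometric polynomial of degree at most $8K$, then
\begin{equation}
\Big(\sum_{|\kappa|\leq K}\big|(w\,\Box_\eps X^{l'})^\wedge(\kappa)\big|^2\Big)^{1/2}\leq CK^{1-\alpha}\|w\|_\infty.
\label{b3}
\end{equation}
The constants depend only on $\alpha$, $d$, $\varphi$ and the $\gamma_\ell$.
\end{lemma}

\begin{proof}
The multiplier of $\Box_\eps$ is $\mu_\eps(\xi)=\eps^{-1}\sum\gamma_\ell e(\ell\eps\xi)$, with $\mu_0(\xi)=2\pi i\xi$. Put $\Lambda=\min(\lambda,1/\eps)$. Then $|\mu_\eps^{(r)}(\xi)|\leq C\Lambda^{1-r}$ for $|\xi|\leq3\lambda$ and $r=0,1,2$.

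On the support of $\varphi(n/\lambda)$, the integers $n$ and $n-\kappa$ have the same sign, so the terms in $n^2$ cancel in the phase. The coefficient in (\ref{b1}) is therefore, up to factors of modulus $1$, the sum of the two expressions
\[
\sum_{\pm n>0}f(n)\,e\Big(n\big(\pm\sqrt2\kappa+\tfrac{l-l'}d\big)\Big),\qquad
f(\xi)=\frac{\varphi(\xi/\lambda)\mu_\eps(\xi+p)\mu_\eps(\kappa-\xi)}{|\xi|^{\alpha+1/2}|\xi-\kappa|^{\alpha+1/2}}.
\]
We have $|f''|\leq C\lambda^{-1-2\alpha}$, and (\ref{abel}) with $r=2$ gives (\ref{b1}). For (\ref{b2}), the factor $\mu_\eps(\xi+p)$ is absent. Then $|f'|\leq C\lambda^{-1-2\alpha}$, and we take $r=1$.

Only the blocks of $X^{l'}$ with $\lambda\leq18K$ contribute to (\ref{b3}). By Lemma \ref{theta}, $\Box_\eps$ applied to their sum is bounded by $CK^{1-\alpha}$. Bessel's inequality concludes the proof.
\end{proof}

\begin{proposition}
There is a constant $C_\alpha$, with $C_{1/2}=4\pi^2$, such that
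\[
\Box_\eps X^l\,\Box_\eps X^{l'}-\delta_{ll'}C_\alpha Z(\alpha)\eps^{2\alpha-2}\qquad\text{and}\qquad\Box_{-\eps}\big(X^l\,\Box_\eps X^{l'}\big)
\]
converge in $H^{-\sigma}(\mathbb T)$ to real distributions as $\eps\to0$.
\label{prod}
\end{proposition}

\begin{proof}
Decompose $X^l=\sum_\lambda X^l_\lambda$. By (\ref{b1}), (\ref{b2}) and dominated convergence, the non-resonant Fourier coefficients of the two expressions tend to
\[
\sum_\lambda\big(\dot X^l_\lambda\dot X^{l'}\big)^\wedge(\kappa)\qquad\text{and}\qquad-2\pi i\kappa\sum_\lambda\big(X^l_\lambda\dot X^{l'}\big)^\wedge(\kappa).
\]
These limits are changed into their conjugates by $\kappa\to-\kappa$.

Consider the non-resonant coefficients with $|\kappa|\leq K$. We use (\ref{b3}) for the sum of the blocks $\lambda<4K$, and (\ref{dio}), (\ref{b1}), (\ref{b2}) for the other blocks. The $\ell^2$ norm of these coefficients is then at most $CK^{2-2\alpha}$ for the first expression. It is at most $CK^{2-\alpha}$ for the second, since $|\mu_\eps(-\kappa)|\leq CK$. As $\sigma>2-\alpha$, the high frequencies are uniformly small in $H^{-\sigma}$.

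It remains to treat the means when $l=l'$. The second expression has mean $0$. By (\ref{polar}), the mean of $(\Box_\eps X)^2$ is $\eps^{-2}\sum c_mF(m\eps)$, where
\[
F(\tau)=\int_{\mathbb T}(X(t+\tau)-X(t))^2dt=4\sum_{n\geq1}\frac{1-\cos2\pi n\tau}{n^{1+2\alpha}}.
\]
As $\tau\to0^+$ we have the classical expansion
\[
F(\tau)=C_\alpha\tau^{2\alpha}+8\pi^2\zeta(2\alpha-1)\tau^2+O(\tau^4).
\]
For $\alpha\neq1/2$ it comes from the expansion of the polylogarithm at $1$ \cite[\S1.11]{Erd}. For $\alpha=1/2$ it reads $F(\tau)=4\pi^2(\tau-\tau^2)$. Hence the mean of $(\Box_\eps X)^2$ is $C_\alpha Z(\alpha)\eps^{2\alpha-2}+8\pi^2\zeta(2\alpha-1)+o(1)$.
\end{proof}

\section{Fractal extremals of cubic lagrangians}

An affine change of time preserves the notions of Section 2. We may thus assume $[a,b]\subset]0,1[$ and regard it as an arc of $\mathbb T$. Let $\mathcal H=H^{-\sigma}(\mathbb T,\mathbb R^d)$. The next lemma shows that a small $\mathcal C^1$ perturbation of $\bX$ can produce any prescribed force.

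\begin{lemma}
Let $B_1,\dots,B_d$ be linearly independent real $d\times d$ matrices, and set $\mathcal B_\eps\by=\big(\tra{(\Box_\eps\bX)}B_j\Box_\eps\by\big)_{1\leq j\leq d}$. Let $\mathcal N:\mathcal C^1(\mathbb T,\mathbb R^d)\to\mathcal H$ be Lipschitz on bounded sets. For every smooth $\by_0$ and every $\eta>0$, there is $\by\in\mathcal C^1(\mathbb T,\mathbb R^d)$, equal to $\by_0$ at $a$ and $b$, such that $\|\by-\by_0\|_{\mathcal C^1}\leq\eta$ and
\[
\mathcal B_\eps\by+\mathcal N(\by)\to0\quad\text{in }H^{-\sigma}\text{ as }\eps\to0.
\]
\label{solve}
\end{lemma}

\begin{proof}
For smooth $\by$ we have $\mathcal B_\eps\by\to\mathcal B_0\by$ in $H^{-1}$. We first show that, for every $\delta>0$, there are linear maps $T:\mathcal H\to\mathcal C^1(\mathbb T,\mathbb R^d)$ and $U:\mathcal H\to\mathcal H$ of norm at most $\delta$ such that
\begin{equation}
\mathcal B_\eps TR\to R+UR\quad\text{in }H^{-\sigma},\quad\text{for all }R\in\mathcal H.
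\label{inv}
\end{equation}

Choose real matrices $B_j'$ with $\mathrm{tr}(B_jB'_{j'})=\delta_{jj'}$. For $p\in\mathbb Z$ and $\lambda\geq4(1+|p|)$, set
\[
\by_{p,j}=b_\lambda^{-1}e_pB'_j\bX_\lambda,\qquad b_\lambda=4\pi^2\sum_{n\neq0}\varphi(n/\lambda)|n|^{1-2\alpha}.
\]
The number $b_\lambda$ is comparable to $\lambda^{2-2\alpha}$, so $\|\by_{p,j}\|_{\mathcal C^1}\leq C\lambda^{\alpha-1}$. Let $\mathbf e_j$ be the $j$-th basis vector of $\mathbb R^d$. Separating the resonant terms, we write
\[
\mathcal B_\eps\by_{p,j}=m_{p,\eps}\,e_p\,\mathbf e_j+\mathbf r_{p,j,\eps},\qquad
m_{p,\eps}=\frac1{b_\lambda}\sum_{n\neq0}\frac{\varphi(n/\lambda)\mu_\eps(n+p)\mu_\eps(-n)}{|n|^{1+2\alpha}}.
\]
Here $|m_{p,\eps}|\leq C$ uniformly in $p,\lambda,\eps$. Since $\varphi$ is even, $m_{p,\eps}\to m_{p,0}=1$ as $\eps\to0$.

By (\ref{dio}) and (\ref{b1}), the $\kappa$-th coefficient of $e_{-p}\mathbf r_{p,j,\eps}$ is at most $C\lambda^{-2}(1+\kappa^2)$ for $|\kappa|\leq\lambda/4$. For the other coefficients we use (\ref{b3}) with $w=b_\lambda^{-1}e_{-p}\Box_\eps(e_pX^l_\lambda)$, which is bounded by $C\lambda^{\alpha-1}$. With $K$ dyadic, this gives
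\[
\|e_{-p}\mathbf r_{p,j,\eps}\|^2_{H^{-1}}\leq C\sum_{|\kappa|\leq\lambda/4}\frac{1+\kappa^2}{\lambda^4}+C\sum_{K\geq\lambda/2}\frac{(K/\lambda)^{2-2\alpha}}{K^2}\leq\frac C\lambda.
\]
We can therefore choose $\lambda=\lambda_p=\lambda_{-p}$ so large that
\[
\sum_{p,j}(1+p^2)\Big(\|\by_{p,j}\|_{\mathcal C^1}+\sup_{0\leq\eps\leq1}\|\mathbf r_{p,j,\eps}\|_{H^{-\sigma}}\Big)\leq\delta.
\]
Define $TR=\sum\hat R_j(p)\by_{p,j}$ and $UR=\sum\hat R_j(p)\mathbf r_{p,j,0}$. Both are real, because the terms $p$ and $-p$ are conjugate. Both maps have norm at most $\delta$, because $|\hat R_j(p)|\leq(1+p^2)\|R\|_{\mathcal H}$. Dominated convergence gives (\ref{inv}).

We may also assume that $TR$ vanishes at $a$ and $b$. Indeed, take smooth functions $\phi_a,\phi_b$ with values $(1,0)$ and $(0,1)$ at $(a,b)$, and subtract $\phi_a\,TR(a)+\phi_b\,TR(b)$ from $TR$. This changes $T$ and $U$ by maps of norm $O(\delta)$, and $\delta$ is arbitrary.

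Now put $\by=\by_0+TR$. By (\ref{inv}), it suffices to solve
\begin{equation}
R=-UR-\mathcal B_0\by_0-\mathcal N(\by_0+TR).
\label{fix}
\end{equation}
Let $\rho=\|\mathcal B_0\by_0+\mathcal N(\by_0)\|_{\mathcal H}$, and let $L$ be a Lipschitz constant of $\mathcal N$ on the unit ball centred at $\by_0$. These numbers do not depend on $\delta$. If $\delta(1+L)\leq1/2$ and $2\rho\delta\leq\min(1,\eta)$, the right hand side of (\ref{fix}) is a contraction of the ball $\|R\|_{\mathcal H}\leq2\rho$. Its fixed point gives the required $\by$.
\end{proof}

\begin{theorem}
Let $\mathcal L$ be cubic and $\beta>2-\alpha$. Let $S$ be an invertible real matrix such that
\begin{equation}
Z(\alpha)\,\mathrm{tr}(\tra{S}P_jS)=0,\qquad1\leq j\leq d.
\label{trace}
\end{equation}
Then every continuous curve $\bx_0:[a,b]\to\mathbb R^d$ is a uniform limit of $\beta$-extremals with the same endpoints, of the shape $S\bX+\by$ with $\by\in\mathcal C^1$. These extremals have exact exponent $\alpha$.
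\label{exist}
\end{theorem}

\begin{proof}
We choose $\sigma<\beta$ and modify $P_0,A,V$ for $t\notin[a,b]$ so that they become periodic in $t$. Let $\Theta^0_\eps$ be the operator $\Theta_\eps$ of the lagrangian in which $P$ is replaced with $P_0$. For $\bY=S\bX$, $\by\in\mathcal C^1$ and $\bx=\bY+\by$, we have
\begin{align*}
\Theta_\eps(\bx)={}&\Theta^0_\eps(\bx)+\sum_j\Box_{-\eps}\big(Y_jP_j\Box_\eps\bY+y_jP_j\Box_\eps\bY+x_jP_j\Box_\eps\by\big)\\
&+\tfrac12\big(P_j[\Box_\eps\bY]\big)_j+\tfrac12\big(P_j[\Box_\eps\by]\big)_j+\mathcal B_\eps\by,
\end{align*}
where the matrices $B_j=\tra{S}P_j$ are linearly independent.

Every term except the last converges in $H^{-\sigma}$ to a real limit. For $\Theta^0_\eps(\bx)$, which is affine in $\bx$ apart from $-\nabla_{\bx}V$, this follows from $\mathcal C^\alpha\subset H^{2-\sigma}$. For the two terms quadratic in $\bY$, it is Proposition \ref{prod}, the divergent constants being zero by (\ref{trace}). The term $y_jP_j\Box_\eps\bY$ converges in $H^{1-\sigma}$, since $\mathcal C^1$ functions are multipliers of this space. Finally, $x_jP_j\Box_\eps\by$ and $P_j[\Box_\eps\by]$ converge uniformly.

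Let $\mathcal N(\by)$ be the sum of these limits. It is the sum of $-\nabla_{\bx}V(t,\bY+\by)$ and of a continuous polynomial map of degree at most $2$ from $\mathcal C^1$ to $\mathcal H$. So it is Lipschitz on bounded sets.

Choose a smooth $\by_0$ such that $\bY+\by_0$ is within $\eta$ of $\bx_0$ on $[a,b]$ and agrees with it at $a$ and $b$. Lemma \ref{solve} gives $\by$ such that $\Theta_\eps(\bx)\to0$ in $H^{-\sigma}$. Since $\mathcal C^\beta\subset H^\sigma$, formula (\ref{var}) shows that $\bx$ is a $\beta$-extremal. It is within $2\eta$ of $\bx_0$, and it has exact exponent $\alpha$ by Lemma \ref{theta}.
\end{proof}

For large exponents the mass need not be affine.

\begin{proposition}
Let $d=1$ and $\mathcal L=\frac12P(x)v^2-V(t,x)$. Assume that $\alpha>2/3$ and $Z(\alpha)=0$. Then every continuous curve along which $P'\neq0$ is a uniform limit of extremals of exact exponent $\alpha$ with the same endpoints.
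\label{general}
\end{proposition}

\begin{proof}
Replacing $x$ with $-x$ if necessary, and changing $P$ away from the curve, we may assume that $P'\geq c>0$ on $\mathbb R$. Let $\Phi'=\sqrt{P'}$ and $\Gamma'=P$. Set $x=\Phi^{-1}(X+y)$ with $y\in\mathcal C^1$. Since $x\in\mathcal C^\alpha$, Taylor's formula gives, uniformly in $t$,
\[
P(x)\Box_\eps x=\Box_\eps\Gamma(x)+O(\eps^{2\alpha-1}),\qquad P'(x)(\Box_\eps x)^2=(\Box_\eps(X+y))^2+O(\eps^{3\alpha-2}).
\]
Hence $\Theta_\eps(x)-\Box_\eps X\,\Box_\eps y$ converges in $H^{-2}$ to
\[
\mathcal N(y)=\tfrac12\lim_{\eps\to0}(\Box_\eps X)^2+\tfrac12\dot y^2-\tfrac{d^2}{dt^2}\Gamma(x)-\partial_xV(t,x).
\]
This map is real and Lipschitz on bounded sets of $\mathcal C^1$. We conclude as before, by Lemma \ref{solve} with $\sigma=2$ and $B_1=1$.
\end{proof}

\section{Characterization of the operators $\Box_\eps$ having fractal extremals}

We can now state the main result.

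\begin{theorem}
Let $\Box_\eps$ be of the shape (\ref{box}) and let $\alpha\in]0,1[$. The properties (a), (b), (c) below are equivalent. If $N=1$, they are also equivalent to (d).
\begin{enumerate}
\item[(a)] $Z(\alpha)=0$.
\item[(b)] For every $d$, every cubic lagrangian and every $\beta>2-\alpha$, each continuous curve is a uniform limit of $\beta$-extremals of exact exponent $\alpha$ with the same endpoints.
\item[(c)] Some lagrangian (\ref{lag}) has a H\"older continuous extremal $\bx$ with $s_{\bx}(t_0)=\alpha$, at a time $t_0\in]a,b[$ such that $\mathcal L$ is definite at $(t_0,\bx(t_0))$.
\item[(d)] $\Box_\eps$ is the operator (\ref{three}) with $k=\pm\dfrac{2^{\alpha-1}}{\sqrt{4-4^\alpha}}$.
\end{enumerate}
In particular, for $N=1$ and $\alpha=1/2$, these properties hold exactly for $\Box_{\eps,\mathcal Q}$ and its conjugate.
\label{main}
\end{theorem}

\begin{proof}
$(a)\Rightarrow(b)$. Apply Theorem \ref{exist} with $S$ equal to the identity.\\
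$(b)\Rightarrow(c)$. Take $d=1$, $\mathcal L=\frac12(1+x)v^2$ and an extremal of exact exponent $\alpha$ with $|x|<1$. The lagrangian is definite along it, and $s_x\equiv\alpha$ by Remark \ref{exact}.\\
$(c)\Rightarrow(a)$. Since $\alpha<1$, the extremal is not classical near $t_0$, and Theorem \ref{rigid} applies.\\
$(a)\Leftrightarrow(d)$. For (\ref{three}) we have $\gamma_{\pm1}=\pm\frac12+ik$ and $\gamma_0=-2ik$. Hence
\[
Z(z)=(\tfrac14+k^2)4^z-4k^2,
\]
which vanishes at $\alpha$ if and only if $k^2=4^{\alpha-1}/(4-4^\alpha)$. For $\alpha=1/2$ this means $k^2=1/4$.
\end{proof}

For Cresson's operator in one dimension, no H\"older assumption is needed and the alternative is global in time.

\begin{theorem}
Let $\Box_\eps=\Box_{\eps,\mathcal Q}$, let $d=1$ and let $\mathcal L$ be cubic. Let $x$ be an extremal along which $P\neq0$. Then either $x$ is classical on $]a,b[$, or there is a continuous function $q>0$ on $]0,\infty[$, with $q(2\eps)=q(\eps)$, such that for all $a<t_1<t_2<b$
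\begin{equation}
\frac1\eps\int_{t_1}^{t_2}\big(x(t+\eps)-x(t)\big)^2dt=q(\eps)(t_2-t_1)+o(1).
\label{qv}
\end{equation}
Every positive constant $q$ occurs, uniformly close to any continuous curve along which $P\neq0$.
\end{theorem}

\begin{proof}
As in Remark \ref{quad}, $\Theta^0_\eps(x)$ converges to a real distribution. Since $P_1\neq0$, for every smooth variation $h$ the quantity
\[
I_\eps=\int\big(x\,\Box_\eps x\,\Box_\eps h+\tfrac12h(\Box_\eps x)^2\big)dt
\]
has a real limit. Writing $\Delta^\pm$ for $\Delta_\eps^\pm$, we have
\[
2\,\Box_\eps f\,\Box_\eps g=\Delta^+f\Delta^-g+\Delta^-f\Delta^+g-i(\Delta^+f\Delta^+g-\Delta^-f\Delta^-g).
\]
Using $\Delta^-f(t)=\Delta^+f(t-\eps)$ in the imaginary part, we get
\begin{align*}
\Im I_\eps&=\tfrac34\eps\int(\Delta^+x)^2\Delta^+h\,dt,\\
\Re I_\eps&=\tfrac12\int x(\Delta^+x\Delta^-h+\Delta^-x\Delta^+h)dt+\tfrac12\int h\,\Delta^+x\Delta^-x\,dt.
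\end{align*}
The first integral in $\Re I_\eps$ is bounded. Indeed, replacing $\Delta^\pm h$ with $\dot h$ costs $O(1)$, and $x(\Delta^+x+\Delta^-x)$ is the image under $\Delta^-$ of the bounded function $x(t)x(t+\eps)$. So the second integral is bounded too.

Let $Q_\eps(h)=\eps^{-1}\int h(t)\big(x(t+\frac\eps2)-x(t-\frac\eps2)\big)^2dt$. The identity $2uv=(u+v)^2-u^2-v^2$ and Taylor's formula for $h$ give
\[
\eps\int h\,\Delta^+x\Delta^-x\,dt=Q_{2\eps}(h)-Q_\eps(h)+O(\eps),\qquad\Im I_\eps=\tfrac34Q_\eps(\dot h)+O(\eps).
\]
Thus $Q_{2\eps}(h)-Q_\eps(h)=O(\eps)$. The limit $Q^*_\eps(h)=\lim_{n\to\infty}Q_{2^{-n}\eps}(h)$ therefore exists locally uniformly in $\eps>0$, with $Q^*_{2\eps}=Q^*_\eps$ and $Q_\eps(h)=Q_\eps^*(h)+O(\eps)$. Since $\Im I_\eps\to0$, we have $Q_\eps^*(\dot h)=0$ for all $h$. Hence $Q^*_\eps(h)=q(\eps)\int h$, where $q$ is continuous, $q\geq0$ and $q(2\eps)=q(\eps)$. As $Q_\eps$ is a positive functional, (\ref{qv}) follows by enclosing an indicator function between two smooth ones.

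If $q(\eps_1)=0$ for some $\eps_1$, then $Q_\eps(h)=O(\eps)$ along $\eps=2^{-n}\eps_1$. So $x$ is locally $H^1$, and it is classical by Lemma \ref{H1}. This proves the alternative.

Finally, Proposition \ref{prod}, applied with $\alpha=1/2$ to the operator $\Delta^+_\eps$, shows that $\eps(\Delta^+_\eps X)^2\to4\pi^2$ as distributions. The extremals $SX+y$ of Theorem \ref{exist} thus have $q=4\pi^2S^2$, in the time unit of Section 5, and $S\neq0$ is arbitrary.
\end{proof}

\begin{remark}\rm
Formula (\ref{qv}) says that the quadratic variation grows linearly in time, as it does for Brownian motion. With $q=\hbar/m$, it is an averaged form of the assumption on squared increments under which the Schr\"odinger equation is derived in \cite[Theorem 5.2]{Cre}. Here the uniformity in time is a consequence of the variational principle. We do not derive the Schr\"odinger equation. By Theorem \ref{main}(b), the principle alone does not determine the motion.
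\end{remark}

\begin{remark}\rm
Complex coefficients are indispensable in Theorem \ref{main}. Put $\gamma(w)=\sum\gamma_\ell w^\ell$. For $0<\alpha<1$, the function $m\mapsto|m|^{2\alpha}$ is a positive multiple of $\int_{\mathbb R}(1-\cos m\theta)|\theta|^{-1-2\alpha}d\theta$. So $Z(\alpha)$ is a positive multiple of $\int_{\mathbb R}\gamma(e^{i\theta})\gamma(e^{-i\theta})|\theta|^{-1-2\alpha}d\theta$, which is positive when the $\gamma_\ell$ are real. For $N=1$, the operators having an admissible exponent are exactly the oscillatory operators of \cite{RS} with $k^2>1/12$. The exponent is then unique, equal to $\log_4\big(16k^2/(1+4k^2)\big)$.
\end{remark}

\begin{remark}\rm
The threshold $2-\alpha$ in Theorem \ref{main}(b) cannot be lowered. By Proposition \ref{rough}, a $\beta$-extremal of exact exponent $\alpha$ along which $P$ is invertible requires $\beta\geq2-\alpha$. For $\Box_{\eps,\mathcal Q}$, the same proposition and Theorem \ref{rigid} show that a $\beta$-extremal of class $\mathcal C^\alpha$ with $\beta<1+\alpha$ is classical wherever $\mathcal L$ is definite. This includes all the classes of variations used in \cite{Cre}.
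\end{remark}

\begin{remark}\rm
Definiteness cannot be dropped from Theorem \ref{main}(c). Suppose that $\mathcal L$ is cubic and that no non-zero combination of $P_1,\dots,P_d$ is semidefinite, which can happen for $d\geq2$. By the separation theorem, some positive definite matrix $S\tra{S}$ is orthogonal to all the $P_j$. Then (\ref{trace}) holds for every $\alpha$, so all exponents occur for all operators.
\end{remark}

\begin{remark}\rm
For the Euler-type lagrangians of Proposition \ref{general}, with $P$ and $P'$ non-zero, the exponents above $2/3$ are exactly the zeros of $Z$ in $]2/3,1[$. When the mass is not affine and $\alpha\leq2/3$, we have proved only that $Z(\alpha)=0$ is necessary. Existence in that range is left open, as is the borderline case $\beta=2-\alpha$.
\end{remark}

\end{document}
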